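\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Convex Optimization-Based Recursive Identification of Infinite-Dimensional Stochastic Systems under Sharp Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Zhao, and Chen proved that a recursion driven by a convex loss, with step size $1/k$ and expanding truncations, identifies a finite-dimensional parameter almost surely from geometrically mixing data. This paper shows that the same recursion identifies a parameter in any separable Hilbert space, almost surely and in norm. No regularization, smoothness of the loss, or source condition on the parameter is needed. The loss must satisfy a balance condition, which holds under symmetric noise for the $L_l$, Huber, Log-cosh, and Quantile costs. Without it the estimates converge weakly, which contains the finite-dimensional theorem, and a vanishing regularization restores norm convergence. Three converse results show that the assumptions are sharp in infinite dimension. For bounded regressors and the Quantile cost, the exact requirement on the dependence coefficients is $\sum_q\tau_q/q<\infty$. The $L\log L$ moment of the gradient cannot be lowered. A two-sided power loss is always consistent in norm if and only if its two exponents agree.
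\end{abstract}

\section{Introduction}
Many models used in system identification are linear in the unknown quantity and can be written as
\begin{align}\label{model}
y_{k+1}=\ip{\theta^*}{x_k}+w_{k+1},\quad k\ge1,
\end{align}
where the regressor $x_k$ and the output $y_{k+1}$ are observed and $w_{k+1}$ is the noise. For models of finite order, $\theta^*$ and $x_k$ lie in $\R^d$. For infinite impulse responses and for the nonlinear models of kernel-based identification \cite{book}, they lie in an infinite-dimensional Hilbert space $\HH$.

For $\HH=\R^d$, Ding, Zhao, and Chen \cite{DZC} estimate $\theta^*$ by a stochastic approximation algorithm with expanding truncations (SAAWET) that follows the gradient of a convex loss $\Phi$. Their main results \cite[Theorems 3--5]{DZC} give almost sure (a.s.) convergence for a class of differentiable losses and for the $L_1$ and Quantile losses. If $\Phi$ grows at most like $|t|^l$, they require geometric $\phi$-mixing, a density for the regressor, and moments of order above $2(l+2)$ for the regressor and above $2l$ for the noise. Later work on recursive robust, quantile, and expectile estimation gives finite-sample bounds and limit laws, again for a finite-dimensional parameter, e.g., \cite{ZHCX,WLWW,LZW}.

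In infinite dimension, the results for general convex losses mostly concern weaker modes of convergence. With martingale-type noise, stochastic subgradient iterates converge weakly, and in norm under strong convexity \cite{BRS}. For independent data, convergence of the risk is studied in \cite{LSG}, and $L^2$ rates for a projected online quantile regression in \cite{Zhan}. Norm convergence is known for least squares \cite{TY,GS}, for certain smooth robust losses under source conditions \cite{GCS}, and for smooth convex objectives with a decaying Tikhonov term \cite{KWD}.

The difficulty is present even without noise. The gradient flow of a convex function with a minimizer converges weakly \cite{Bruck}, but may fail to converge in norm \cite{Baillon}. It does converge in norm if the function is even \cite{Bruck}, or even up to a change of scale \cite{Okochi}. For \eqref{model} in infinite dimension, the risk comes arbitrarily close to its minimum on every sphere around $\theta^*$. Thus it is never strongly convex, and it fails the Lyapunov condition in the convergence theorem for SAAWET \cite{CZ} on which \cite{DZC} rests.

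The contributions of this paper are as follows.
\begin{itemize}
\item First, we prove that the recursion of \cite{DZC} converges a.s.\ in any separable Hilbert space, weakly for every identifying convex loss and in norm for balanced losses. In $\R^d$ this gives \cite[Theorems 3--5]{DZC} under weaker assumptions.
\item Second, we show that a vanishing regularization gives norm convergence without the balance condition.
\item Third, we prove that in infinite dimension the dependence and moment conditions are sharp, and that the balance condition is exact within the two-sided power losses.
\end{itemize}
To our knowledge, norm consistency of the unregularized recursion with a nonsmooth loss in infinite dimension is new even for independent data, as are the three converse results.

Section II introduces the criterion and the assumptions. Section III contains the algorithms, their convergence, and the converse results. Section IV gives examples and Section V concludes. The longer proofs are in the Appendix.

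Notation: $\HH\neq\{0\}$ is a real separable Hilbert space, $B_r$ is its closed ball of radius $r$ about the origin, and $\rightharpoonup$ denotes weak convergence. We write $t_\pm=\max(\pm t,0)$ and $\II$ for an indicator. Put $Z_k=(x_k,w_{k+1})$ and $\F_k=\sigma(Z_1,\dots,Z_k)$, with $\F_0$ trivial. A sequence $\{v_k\}$ is predictable if each $v_k$ is $\F_{k-1}$-measurable. Positive constants $c,C$ may change from line to line.

\section{Convex Identification Criteria in Hilbert Space}
Let $\Phi:\R\to\R$ be convex, and let $\varphi(t)\in\partial\Phi(t)$ be any choice of subgradient. Then $\varphi$ is nondecreasing and
\begin{align}\label{lip}
|\Phi(s)-\Phi(t)|\le\max\{|\varphi(s)|,|\varphi(t)|\}\,|s-t|.
\end{align}
For the Quantile loss $\Phi_\gamma(t)=\gamma t_++(1-\gamma)t_-$, $0<\gamma<1$, we take $\varphi(t)=\gamma-\II_{[t<0]}$.

Dependence is measured by coupling, in the manner of \cite{DP}. The data \emph{admit} a nonincreasing sequence $\{\tau_q\}_{q\ge1}$ if for all $k\ge0$ and $q\ge1$ there is, possibly on an enlarged probability space, a pair $(x^*,w^*)$ that has the law of $Z_{k+q}$, is independent of $\F_k$, and satisfies
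\begin{align}\label{tau}
\E\min\{1,\|x_{k+q}-x^*\|+|w_{k+q+1}-w^*|\}\le\tau_q .
\end{align}
Berbee's lemma \cite{Berbee} provides such a pair that differs from $Z_{k+q}$ with probability at most the $\beta$-mixing coefficient of $\{Z_k\}$ at lag $q$. Hence the $\beta$-mixing coefficients, and the larger $\phi$-mixing coefficients, are always admitted.

We make the following assumptions.
\begin{itemize}
\item[A1)] All $Z_k$ have the law of a pair $(x,w)$ with independent components, and $\PP\{\ip{x}{z}\ne0\}>0$ for every $z\ne0$.
\item[A2)] For every $r>0$, $\E[W^{(r)}\log W^{(r)}]<\infty$, where
\[
W^{(r)}=(1+\|x\|)\Big(1+\sup_{|t|\le r\|x\|}|\varphi(w-t)|\Big).
\]
\item[A3)] There is $\mu\in\R$ with $\mu\,\E x=0$ such that
\[
\Gamma(t)\triangleq\E[\Phi(w-t)-\Phi(w)]+\mu t>0,\quad\forall\, t\ne0 .
\]
\item[A4)] The data admit a sequence $\{\tau_q\}$ such that, for every $r>0$,
\[
\sum_{q=1}^\infty\frac{\Psi_r(\tau_q)}{q}<\infty,\qquad \Psi_r(u)\triangleq\inf_{T>0}\{Tu+\E(W^{(r)}-T)_+\}.
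\]
\end{itemize}
The convex function $\Gamma$ is finite by \eqref{lip}, A2), and the independence in A1). We call the loss \emph{balanced} if in addition
\begin{itemize}
\item[A5)] there is $c_0>0$ such that $\Gamma(-c_0t)\le\Gamma(t)$ for all $t\in\R$.
\end{itemize}

\begin{proposition}\label{prop}
Assume A1), and in (ii)--(iv) also A2).
\begin{itemize}
\item[(i)] If $0\le\Phi(t)\le c(1+|t|^l)$ with $l\ge1$, then A2) holds provided $\E\|x\|^l\log^+\|x\|<\infty$ and, when $l>1$, $\E|w|^{l-1}\log^+|w|<\infty$.
\item[(ii)] If $\Phi(t)>\Phi(0)$ for $t\neq0$, $w$ has a density that is positive near $0$, and $\E\varphi(w)\cdot\E x=0$, then A3) holds with $\mu=\E\varphi(w)$.
\item[(iii)] A4) holds if $\tau_q=O(q^{-a})$ for some $a>0$. It also holds if each $W^{(r)}$ is bounded and $\sum_q\tau_q/q<\infty$.
\item[(iv)] In the setting of (ii), A5) holds if the density is even and $C\Phi(t)-\Phi(-t)$ is convex for some $C\ge1$. It also holds if $\Phi=\Phi_\gamma$ and the density lies between two positive constants near $0$.
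\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{appP}.
\end{proof}

\begin{remark}\label{rem1}
The mixing assumption of \cite{DZC} is stated for $\{x_k\}$ and applied in its proofs to the pairs $\{Z_k\}$. We read it in the latter sense. Proposition \ref{prop} then shows that the assumptions of \cite{DZC} imply A1)--A4). For the $L_l$, Huber, Log-cosh, and Quantile losses they also imply A5), because $\Phi(t)-\Phi(-t)$ is zero or linear.
\end{remark}

\begin{remark}
The $L\log L$ condition is classical for the series $\sum_kX_k/k$ \cite{MZ}, and series of the type in A4) occur in strong laws for mixing sequences \cite{Berbee87,Rio}.
\end{remark}

It is convenient to express the criterion through the error $z=\theta-\theta^*$. Define
\begin{align}\label{R}
f_k(z)=\Phi(w_{k+1}-\ip{x_k}{z})-\Phi(w_{k+1}),\qquad R(z)=\E f_k(z)=\E\,\Gamma(\ip{x}{z}).
\end{align}
The last equality uses independence and $\mu\,\E x=0$. Let $W_k^{(r)}$ be $W^{(r)}$ evaluated at $Z_k$. By \eqref{lip}, on $B_r$ the convex functions $f_k$ and $R$ have Lipschitz constants $W_k^{(r)}$ and $\E W^{(r)}$, respectively.

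\begin{theorem}\label{crit}
Assume A1)--A3). Then $R(z)>R(0)=0$ for all $z\ne0$. A bounded sequence satisfies $R(z_n)\to0$ if and only if $z_n\rightharpoonup0$.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{R}, A1), and A3). If $z_n\rightharpoonup z$, then $f_1(z_n)\to f_1(z)$ pointwise, so $R(z_n)\to R(z)$ by dominated convergence. This proves sufficiency. It also shows that if $R(z_n)\to0$, every weakly convergent subsequence has limit $0$. Necessity follows because balls are weakly sequentially compact.
\end{proof}

Thus convergence of the criterion to its minimum amounts to weak convergence only. Norm convergence has to come from the dynamics of the algorithm.

\section{Recursive Identification Algorithms}
\begin{algo}\label{alg}
Choose $\theta_1\in\HH$, positive numbers $M_k\uparrow\infty$, and numbers $\lambda_k\in[0,1]$. Set $\sigma_1=1$. For $k\ge1$, compute
\begin{align}
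\theta'_{k+1}&=\theta_k+\frac1k\big[x_k\varphi(y_{k+1}-\ip{\theta_k}{x_k})-\lambda_k\theta_k\big],\\
\theta_{k+1}&=\theta'_{k+1}\II_{[\|\theta'_{k+1}\|\le M_{\sigma_k}]},\qquad
\sigma_{k+1}=\sigma_k+\II_{[\|\theta'_{k+1}\|> M_{\sigma_k}]}.
\end{align}
\end{algo}
For $\lambda_k\equiv0$ and $\HH=\R^d$ this is the recursion in \cite[Algorithms 2--4]{DZC}, here with arbitrary truncation bounds.

\subsection{The recursion without regularization}
The analysis has two steps.
\begin{itemize}
\item Bound the accumulated noise in the values of the loss, uniformly over slowly moving predictable sequences. Deduce that the truncations cease.
\item Show that a noise-free proximal sequence, started from a late estimate, stays close to the estimates forever.
\end{itemize}
Working with loss values at delayed iterates, as in \cite{DAJJ}, avoids any continuity of $\varphi$. The second step is a stochastic form of the comparison by almost-orbits surveyed in \cite{PS}. The first two lemmas allow any $\lambda_k\in[0,1]$.

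Put $z_k=\theta_k-\theta^*$, which is predictable, and
\[
g_k=-x_k\varphi(w_{k+1}-\ip{x_k}{z_k})\in\partial f_k(z_k),\qquad \varepsilon_k(z)=f_k(z)-R(z).
\]
For a given $r>0$, write $L_k=W_k^{(r)}+\E W^{(r)}$ and $K=1+\|\theta^*\|+r$. If $z_k\in B_r$, then $\|\theta'_{k+1}-\theta_k\|\le KL_k/k$. If moreover step $k$ is not truncated, then $\ip{g_k}{z_k}\ge f_k(z_k)$ gives
\begin{align}\label{basic}
\|z_{k+1}\|^2\le\|z_k\|^2-\frac2k\big[R(z_k)+\varepsilon_k(z_k)+\lambda_k\ip{\theta^*+z_k}{z_k}\big]+\frac{K^2L_k^2}{k^2}.
\end{align}

Call an integer interval $[m,n]$ \emph{regular} for a sequence $v=\{v_k\}$ if $v_k\in B_r$ for $m\le k\le n$ and $\|v_{k+1}-v_k\|\le KL_k/k$ for $m\le k<n$. With $\sup\emptyset=0$, set
\[
S_N(v)=\sup\Big\{\Big|\sum_{k=m}^n\frac{\varepsilon_k(v_k)}{k}\Big|:\ m\ge N,\ [m,n]\text{ is regular for }v\Big\}.
\]

\begin{lemma}\label{noise}
Assume A1)--A4) and fix $r>0$. Then $\sum_kL_k^2/k^2<\infty$ a.s., and for every $\delta>0$,
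\[
\lim_{N\to\infty}\ \sup_{v\ \mathrm{predictable}}\PP\{S_N(v)>\delta\}=0 .
\]
In particular, since $S_N(v)$ is nonincreasing in $N$, $S_N(v)\to0$ a.s.\ for each predictable $v$.
\end{lemma}
\begin{proof}
See Appendix \ref{appN}.
\end{proof}

\begin{lemma}\label{trunc}
Under A1)--A4), a.s.\ only finitely many truncations occur and $\{z_k\}$ is bounded.
\end{lemma}
\begin{proof}
See Appendix \ref{appT}.
\end{proof}

The next lemma is deterministic. Its weak convergence part is due to Br\'ezis and Lions \cite{BL}, and its last part is the reflection argument of Bruck \cite{Bruck} and Okochi \cite{Okochi}.

\begin{lemma}\label{prox}
Assume A1)--A3). Let $p_N\in B_r$ and
\begin{align}\label{proxeq}
p_{k+1}=\mathop{\arg\min}_{p\in\HH}\Big\{R(p)+\frac k2\|p-p_k\|^2\Big\},\quad k\ge N.
\end{align}
Then $p_k\in B_r$, the vector $\bar g_k=k(p_k-p_{k+1})$ belongs to $\partial R(p_{k+1})$, $\|\bar g_k\|\le\E W^{(r)}$, and $p_k\rightharpoonup0$. Under A5), $\|p_k\|\to0$.
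\end{lemma}
\begin{proof}
The inclusion $\bar g_k\in\partial R(p_{k+1})$ is the optimality condition. It gives, for all $v\in\HH$,
\begin{align}\label{fejer}
\|p_{k+1}-v\|^2\le\|p_k-v\|^2-\frac2k[R(p_{k+1})-R(v)].
\end{align}
Taking $v=0$ shows that $\|p_k\|$ decreases to some $\ell\ge0$ and that $\sum_kR(p_{k+1})/k<\infty$. Also $R(p_k)-R(p_{k+1})\ge\|\bar g_k\|\|p_k-p_{k+1}\|$. This bounds $\|\bar g_k\|$ by the Lipschitz constant of $R$ and shows that $R(p_k)$ is nonincreasing. Hence $R(p_k)\to0$, and $p_k\rightharpoonup0$ by Theorem \ref{crit}.

Under A5), $R(-c_0p_n)\le R(p_n)\le R(p_{k+1})$ for $k<n$. So \eqref{fejer} with $v=-c_0p_n$ yields $(1+c_0)\|p_n\|\le\|p_m+c_0p_n\|$ for $N\le m\le n$. Square this, let $n\to\infty$, and then let $m\to\infty$. We get $(1+c_0)^2\ell^2\le(1+c_0^2)\ell^2$, so $\ell=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume A1)--A4), and let $\{\theta_k\}$ be generated by Algorithm \ref{alg} with $\lambda_k\equiv0$. Then for every $\theta^*\in\HH$,
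\[
\theta_k\rightharpoonup\theta^*\quad\text{and}\quad R(\theta_k-\theta^*)\to0\quad\text{a.s.}
\]
If A5) holds, or if $\HH$ is finite-dimensional, then
\[
\|\theta_k-\theta^*\|\to0\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
Fix an integer $r\geq1$. Let $\Omega_{r,N}$ be the event that $z_k\in B_r$ and no truncation occurs for all $k\ge N$. These events increase with $N$, and by Lemma \ref{trunc} their union over $r$ and $N$ has probability one.

Define $p^N=\{p_k\}$ by $p_k=0$ for $k<N$, $p_N=z_N\II_{[\|z_N\|\le r]}$, and \eqref{proxeq}. It is predictable because proximal maps are continuous. By Lemma \ref{prox}, every interval in $[N,\infty)$ is regular for $p^N$. On $\Omega_{r,N}$ the same holds for $z=\{z_k\}$, and for $k\ge N$,
\begin{align*}
\ip{g_k}{z_k-p_k}&\ge f_k(z_k)-f_k(p_k),\\
\ip{\bar g_k}{z_k-p_k}&\le\ip{\bar g_k}{z_k-p_{k+1}}\le R(z_k)-R(p_{k+1})\le R(z_k)-R(p_k)+L_k^2/k .
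\end{align*}
Now $z_{k+1}-p_{k+1}=z_k-p_k-(g_k-\bar g_k)/k$ and $\|g_k-\bar g_k\|\le L_k$. Therefore
\[
\|z_{k+1}-p_{k+1}\|^2\le\|z_k-p_k\|^2-\frac2k[\varepsilon_k(z_k)-\varepsilon_k(p_k)]+\frac{3L_k^2}{k^2}.
\]
Summing from $k=N$, we obtain on $\Omega_{r,N}$
\begin{align}\label{track}
\sup_{k\ge N}\|z_k-p_k\|^2\le X_N\triangleq2S_N(z)+2S_N(p^N)+3\sum_{k\ge N}\frac{L_k^2}{k^2}.
\end{align}
The sequence $p^N$ changes with $N$, but Lemma \ref{noise} is uniform over predictable sequences. Hence $X_N\to0$ in probability, and a.s.\ along a deterministic subsequence $\{N_i\}$.

Consider a path in $\bigcup_N\Omega_{r,N}$ on which $X_{N_i}\to0$. For all large $i$ and every unit vector $e$, \eqref{track} and Lemma \ref{prox} give $\limsup_k|\ip{e}{z_k}|\le X_{N_i}^{1/2}$. Thus $z_k\rightharpoonup0$, and $R(z_k)\to0$ by Theorem \ref{crit}. Under A5), the same argument gives $\limsup_k\|z_k\|\le X_{N_i}^{1/2}\to0$. In finite dimension, weak and norm convergence coincide.
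\end{proof}

\begin{remark}
By Remark \ref{rem1}, Theorem \ref{main} contains \cite[Theorems 3--5]{DZC}. Besides the dimension, the assumptions differ as follows.
\begin{itemize}
\item The loss need not be differentiable or of polynomial growth.
\item For losses of growth $|t|^l$, the moment orders drop from above $2(l+2)$ and $2l$ to $l$ and $l-1$, with one logarithmic factor.
\item Any polynomial decay of dependence suffices. For bounded gradients, $\tau_q=O((\log q)^{-1-\delta})$ with $\delta>0$ suffices. The data need not be mixing.
\item The regressor need not have a density, and the noise need not be symmetric.
\end{itemize}
\end{remark}

\subsection{The recursion with vanishing regularization}
Shrinking slowly towards a fixed point is Halpern's device for obtaining norm convergence \cite{Halpern}; see \cite{TY,KWD} for stochastic versions with smooth losses. Here it removes A5).

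\begin{theorem}\label{reg}
Assume A1)--A4). If $\lambda_k\to0$ and $\sum_k\lambda_k/k=\infty$, e.g., $\lambda_k=1/\log(k+2)$, then $\|\theta_k-\theta^*\|\to0$ a.s.
\end{theorem}
\begin{proof}
By Lemmas \ref{noise} and \ref{trunc}, on almost every path there is an integer $r$ such that all $z_k$ lie in $B_r$, \eqref{basic} holds for large $k$, and the series with terms $\xi_k=K^2L_k^2/k^2-2\varepsilon_k(z_k)/k$ converges. Put $\rho_k=\sum_{i\ge k}\xi_i$ and fix $\delta>0$. By Theorem \ref{crit}, $R$ is bounded away from zero on $\{z\in B_r:|\ip{\theta^*}{z}|\ge\delta\}$. So for large $k$ we have $R(z)+\lambda_k\ip{\theta^*}{z}\ge-\delta\lambda_k$ on $B_r$, and \eqref{basic} gives
\[
\|z_{k+1}\|^2\le\|z_k\|^2-\frac{2\lambda_k}{k}(\|z_k\|^2-\delta)+\xi_k .
\]
Once $\rho_k\le\delta$, the numbers $U_k=\|z_k\|^2+\rho_k-2\delta$ satisfy $U_{k+1}\le(1-2\lambda_k/k)U_k$. Hence $\limsup_kU_k\le0$, that is, $\limsup_k\|z_k\|^2\le2\delta$. Let $\delta\to0$.
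\end{proof}

\subsection{Sharpness of the assumptions}
In this subsection $\HH=\ell^2$ and $\lambda_k\equiv0$. We call the algorithm \emph{consistent} for a regressor sequence if $\|\theta_k-\theta^*\|\to0$ a.s.\ for every $\theta^*$. The noise is any sequence with the following property.
\begin{itemize}
\item[N)] $\{w_k\}$ is i.i.d.\ and independent of $\{x_k\}$. Its density is even, and is positive and continuous at $0$.
\end{itemize}

\begin{theorem}\label{sharp}
Assume N), and let $\Phi=\Phi_\gamma$ with $\gamma\ne1/2$.
\begin{itemize}
\item[(i)] Let $\tau_q\downarrow0$. The algorithm is consistent for all bounded centered regressors for which A1) holds and the data admit $\{\tau_q\}$ if and only if $\sum_q\tau_q/q<\infty$.
\item[(ii)] The algorithm is consistent for all centered i.i.d.\ regressors satisfying A1) and $\E\|x\|\log^+\|x\|<\infty$. This becomes false if $\log^+$ is replaced by any nondecreasing function $\psi\ge0$ with $\psi(t)=o(\log t)$.
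\end{itemize}
In both counterexamples the data are stationary and ergodic, and for every $\theta^*\neq0$ norm convergence to $\theta^*$ has probability zero.
\end{theorem}
\begin{proof}
See Appendix \ref{appS}.
\end{proof}

\begin{theorem}\label{power}
Let $\Phi(t)=c_+t_+^{l_+}+c_-t_-^{l_-}$ with $c_\pm>0$ and $l_\pm\ge1$. Assume N), $\E|w|^{2\max(l_+,l_-)}<\infty$, $\theta_1=0$, and $M_1\ge1$. The algorithm is consistent for all centered i.i.d.\ regressors that satisfy A1) and have moments of every order if and only if $l_+=l_-$.

More precisely, if $l_+\ne l_-$, then for every $\delta>0$ there are such regressors and a parameter $\theta^*$ with
\[
\PP\{\|\theta_k-\theta^*\|\ge1/10\text{ for all }k\}\ge1-\delta .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

In the last counterexample A1)--A4) hold. The estimates therefore converge weakly and the risk tends to its minimum, while the error stays bounded away from zero.

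\section{Examples}
The following two systems illustrate Theorem \ref{main}.

\emph{Example 1)} Consider the infinite impulse response system
\[
y_{k+1}=\sum_{i\ge0}b_iu_{k-i}+w_{k+1},\qquad\sum_{i\ge0}(1+i)^{2s}b_i^2<\infty,
\]
with a given $s>1/2$. Let the known input $\{u_k\}_{k\in\mathbb Z}$ be i.i.d., bounded, centered, and nondegenerate, and let N) hold. This is \eqref{model} in $\ell^2$, with $x_k=((1+i)^{-s}u_{k-i})_{i\ge0}$ and $\theta^*=((1+i)^sb_i)_{i\ge0}$. The regressors are not mixing, since $x_{k+q}$ determines $x_k$. However, resampling the inputs up to time $k$ gives $\tau_q=O(q^{1/2-s})$. For the $L_1$, Huber, Log-cosh, and Quantile losses, the estimates $\widehat b_{k,i}=(1+i)^{-s}\theta_{k,i}$ therefore satisfy
\[
\sum_{i\ge0}(1+i)^{2s}(\widehat b_{k,i}-b_i)^2\to0\quad\text{a.s.},
\]
with no moment assumption on the noise.

\emph{Example 2)} Let $y_{k+1}=F^*(\xi_k)+w_{k+1}$, where $F^*$ belongs to the reproducing kernel Hilbert space of a bounded continuous kernel $\mathcal K$ on $\R^n$. Suppose the pairs $(\xi_k,w_{k+1})$ are identically distributed, have independent components, and are $\beta$-mixing with $\sum_q\beta_q/q<\infty$. Suppose also that $\xi_k$ has full support, that $\PP\{w<0\}=\gamma$, and that $w$ has a density lying between two positive constants near $0$. Take $x_k=\mathcal K(\xi_k,\cdot)$ and $\Phi=\Phi_\gamma$. Then A1)--A5) hold with $\mu=0$. So unregularized online kernel quantile regression converges to $F^*$ a.s.\ in the kernel norm, and hence uniformly on all of $\R^n$.

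\section{Concluding Remarks}
The convex optimization-based recursion remains strongly consistent in infinite dimension, provided that the loss is balanced or a vanishing regularization is added. No convergence rate is claimed here. The counterexamples are infinite-dimensional, so they do not establish sharpness in $\R^d$. Those of Theorem \ref{sharp} use $\E\varphi(w)\ne0$, and we do not know whether stationarity and ergodicity can replace A4) in Theorem \ref{main} when N) holds and $\E\varphi(w)=0$. The exact balance condition outside the family of power losses also remains to be found.

\appendices
\section{Proof of Proposition \ref{prop}}\label{appP}
(i) The subgradient inequality at the points $t\pm(1+|t|)$ gives $|\varphi(t)|\le C(1+|t|)^{l-1}$. Hence $W^{(r)}\le C(1+\|x\|)^l(1+|w|)^{l-1}$, and the claim follows from independence.

(ii) Let $D_\Phi(s,w)=\Phi(s)-\Phi(w)-\varphi(w)(s-w)\ge0$, so that $\Gamma(t)=\E D_\Phi(w-t,w)$. If $D_\Phi(w-t,w)=0$, then $\Phi$ is affine between $w-t$ and $w$. This is impossible when $w$ lies strictly between $0$ and $t$, because the strict minimizer $0$ is then interior to that segment. For $t\ne0$ this event has positive probability.

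(iii) In the first case take $T=q^{a/2}$ and use
\begin{align}\label{LlogL}
\sum_{q\ge1}\frac{\E(X-q^{b})_+}{q}\le\E\Big[X\Big(1+\frac{\log X}{b}\Big)\Big],\qquad X\ge1,\ b>0 .
\end{align}
In the second case take for $T$ an upper bound of $W^{(r)}$.

(iv) Put $\check\Phi(t)=\Phi(-t)$. Almost surely $\Phi$ is differentiable at $\pm w$. By the symmetry of $w$ and the convexity of $C\Phi-\check\Phi$,
\[
\Gamma(-t)=\E D_{\check\Phi}(w-t,w)\le C\,\Gamma(t).
\]
For $\Phi_\gamma$ we have $\Gamma(t)=\int_0^t[F_w(s)-F_w(0)]\,ds$, where $F_w$ is the distribution function of $w$. This lies between two positive multiples of $\min(t^2,|t|)$, so again $\Gamma(-t)\le C\Gamma(t)$ with some $C\ge1$. In both cases convexity gives $\Gamma(-t/C)\le\Gamma(-t)/C\le\Gamma(t)$.

\section{Proof of Lemma \ref{noise}}\label{appN}
On $B_r$, $\varepsilon_k$ is $L_k$-Lipschitz and $|\varepsilon_k|\le rL_k$. We use the blocks $I_j=\{k:j^2\le k<(j+1)^2\}$, for which $\sum_{k\in I_j}1/k\le3/j$.

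\emph{Step 1)} Put
\[
A_j=\sum_{k\in I_j}\frac{L_k}{k},\qquad D_j=\sum_{k\in I_j}\frac{(L_k-j^{1/4})_+}{k}.
\]
Then $A_j\le3j^{-3/4}+D_j$, and $\sum_j\E D_j<\infty$ by \eqref{LlogL} and A2). Consequently
\begin{align}\label{A2sum}
\sum_kL_k^2/k^2\le\sum_jA_j^2<\infty\quad\text{a.s.}
\end{align}

\emph{Step 2)} We freeze $v$ one block earlier. Let $\G_j=\F_{(j+1)^2-1}$, and for $j\ge2$ put
\[
\bar v_j=v_{(j-1)^2}\II_{[\|v_{(j-1)^2}\|\le r]},\qquad Y_j=\sum_{k\in I_j}\frac{\varepsilon_k(\bar v_j)}{k}.
\]
Here $\bar v_j$ is $\G_{j-2}$-measurable and $Y_j$ is $\G_j$-measurable.

Fix $k\in I_j$. Since $k-((j-1)^2-1)\ge j$, there is a copy $(x^*,w^*)$ of $Z_k$, independent of $\G_{j-2}$, such that $\Delta=\min\{1,\|x_k-x^*\|+|w_{k+1}-w^*|\}$ has mean at most $\tau_j$. Let $f^*$ and $W^*$ be the analogues of $f_k$ and $W_k^{(r)}$ for this copy. Then $\E[f^*(\bar v_j)\mid\G_{j-2}]=R(\bar v_j)$, and
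\[
\sup_{z\in B_r}|f_k(z)-f^*(z)|\le(r+2)(W_k^{(r)}+W^*)\Delta .
\]
Indeed, if $\Delta=1$ we bound the two functions separately, and if $\Delta<1$ we apply \eqref{lip} twice. Since $W\Delta\le T\Delta+(W-T)_+$ for all $W\geq0$ and $T>0$, it follows that
\begin{align}\label{bias}
\E\big|\E[Y_j\mid\G_{j-2}]\big|\le6(r+2)\Psi_r(\tau_j)/j .
\end{align}

Let $Y_j'$ be the point of $[-3rj^{-3/4},3rj^{-3/4}]$ nearest to $Y_j$. As $|Y_j|\le rA_j$, we have $|Y_j-Y_j'|\le rD_j$. Put $Y_j''=Y_j'-\E[Y_j'\mid\G_{j-2}]$. By \eqref{bias},
\[
\E|Y_j-Y''_j|\le2r\,\E D_j+6(r+2)\Psi_r(\tau_j)/j ,
\]
which is summable. Along even $j$, and along odd $j$, the $Y_j''$ are martingale differences with variances at most $9r^2j^{-3/2}$. Doob's inequality now gives
\begin{align}\label{doob}
\E\sup_{J\le i\le i'}\Big|\sum_{j=i}^{i'}Y_j\Big|\le\delta_J,
\end{align}
where $\delta_J\to0$ and $\delta_J$ does not depend on $v$.

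\emph{Step 3)} Let $[m,n]$ be regular with $m\ge N\ge4$, and let $J=\lfloor\sqrt N\rfloor$. The indices $j$ with $I_{j-1}\cup I_j\subset[m,n]$ are consecutive and exceed $J$. Their blocks $I_j$ cover $[m,n]$ except for parts of at most three blocks. For such $j$ and $k\in I_j$, regularity gives $\|v_k-\bar v_j\|\le K(A_{j-1}+A_j)$. Therefore
\[
S_N(v)\le\sup_{J\le i\le i'}\Big|\sum_{j=i}^{i'}Y_j\Big|+3r\sup_{j\ge J}A_j+2K\sum_{j\ge J}A_j^2 .
\]
The last two terms do not depend on $v$ and tend to zero a.s.\ by \eqref{A2sum}. Together with \eqref{doob}, this proves the lemma.

\section{Proof of Lemma \ref{trunc}}\label{appT}
Let $b=\|\theta^*\|$ and $r=b+2$. Consider a path on which $S_N(z)\to0$ and $\sum_kL_k^2/k^2<\infty$, and suppose that it has infinitely many truncations. For large $k$ we have $KL_k/k\le1$ and $M_{\sigma_k}>b+r+1$. From then on, a step starting at $z_k\in B_r$ has length at most $1$ and is not truncated.

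Each truncation resets $\|z_k\|$ to $b$, so the sequence must leave $B_r$ between any two late truncations. Let $n+1$ be the first exit time after such a reset, and let $m\le n$ be the last time before the exit with $\|z_m\|\le b+1$. Then $[m,n]$ is regular and $\|z_k\|\ge b$ on it. In particular $\ip{\theta^*+z_k}{z_k}\ge0$ there. Summing \eqref{basic} and using $R\ge0$, we get
\[
(b+2)^2<\|z_{n+1}\|^2\le(b+1)^2+2S_m(z)+K^2\sum_{k\ge m}L_k^2/k^2 .
\]
This is impossible for large $m$. Hence $\sigma_k$ is eventually constant, and the final truncation bound also bounds $\|\theta_k\|$ for $k\ge2$.

\section{Proof of Theorem \ref{sharp}}\label{appS}
Since $\varphi$ is bounded, $W^{(r)}\le2(1+\|x\|)$. The positive statements follow from Proposition \ref{prop} and Theorem \ref{main}. Let $\{e_j\}$ be the standard basis of $\ell^2$.

\emph{Step 1) A criterion for divergence.} Suppose that $\{Z_k\}$ is stationary and ergodic, and that there are $c>0$ and integers $n_j\to\infty$ such that, a.s.\ for infinitely many $j$,
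\begin{align}\label{persist}
\ip{x_k}{e_j}=c/\log n_j,\quad1\le k\le n_j .
\end{align}
We claim that $\PP\{\|z_k\|\to0\}=0$ if $\theta^*\ne0$.

On a path with $\|z_k\|\to0$ there is no truncation from some time $k_0$ on, since a truncation sets the estimate to $0$. For each rational $\delta>0$ and all large $k$, the number $\varphi_k=\varphi(w_{k+1}-\ip{x_k}{z_k})$ lies between $\varphi(w_{k+1}-\delta\|x_k\|)$ and $\varphi(w_{k+1}+\delta\|x_k\|)$. The means of these two bounds tend to $\gamma-1/2$ as $\delta\to0$. By the ergodic theorem, on almost every such path $n^{-1}\sum_{k\le n}\varphi_k\to\gamma-1/2$. Summation by parts then gives, along the indices satisfying \eqref{persist},
\[
\ip{z_{n_j+1}}{e_j}-\ip{z_{k_0}}{e_j}=\frac{c}{\log n_j}\sum_{k=k_0}^{n_j}\frac{\varphi_k}{k}\longrightarrow c\Big(\gamma-\frac12\Big)\ne0 .
\]
Both terms on the left tend to zero, a contradiction.

\emph{Step 2) The counterexample for (i).} Suppose $\sum_q\tau_q/q=\infty$. For $j\ge1$ put
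\[
n_j=2^{2^j},\qquad b_j=\tau_{2n_j},\qquad\pi_j=\min\{1,2^j(b_j-b_{j+1})\}.
\]
Grouping the terms with $2n_j<q\le2n_{j+1}$ shows that $\sum_j2^jb_j=\infty$. Since $b_j\downarrow0$, we have $\sum_j2^jb_j\le2\sum_j2^j(b_j-b_{j+1})$. Hence $\sum_j\pi_j=\infty$. We index the basis of $\ell^2$ by the infinitely many $j$ with $\pi_j>0$.

Let $\eta_i^{(j)}$, $i\in\mathbb Z$, be independent over $i$ and $j$. Each takes the values $1$ and $-1$ with probability $\pi_j/(12n_j)$ apiece, and is zero otherwise. With $\operatorname{sign}0=0$, define
\[
x_k=\sum_j2^{-j}\operatorname{sign}\Big(\sum_{k-2n_j<i\le k}\eta^{(j)}_i\Big)e_j .
\]
Then $\|x_k\|\le1$. The coordinates are independent, symmetric, and nondegenerate, so $\E x_k=0$ and A1) holds. The data are a time-invariant function of an i.i.d.\ sequence, and hence are stationary and ergodic.

The $j$th coordinate is nonzero with probability at most $\pi_j/3$. Resampling all $\eta_i^{(j)}$ with $i\le k$ produces a copy of $Z_{k+q}$ independent of $\F_k$, and leaves unchanged the coordinates with $2n_j\le q$. So the left side of \eqref{tau} is at most
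\[
\sum_{j:\,2n_j>q}2^{-j}\pi_j\le\sum_{j:\,2n_j>q}(b_j-b_{j+1})\le\tau_q .
\]

Let $E_j$ be the event that exactly one $\eta_i^{(j)}$ with $-2n_j<i\le n_j$ is nonzero, that it equals $1$, and that its index lies in $(-n_j,0]$. These events are independent, and $\PP(E_j)\ge(\pi_j/12)(1-\pi_j/2)\ge\pi_j/24$. By the Borel--Cantelli lemma, infinitely many occur a.s. On $E_j$, \eqref{persist} holds with $c=\log2$, so Step 1 applies.

\emph{Step 3) The counterexample for (ii).} Choose integers $n_j\ge2^j$ so large that $a_j=1/\log n_j$ satisfies $a_j(1+\psi(2n_j^2))\le2^{-j}$. Put $\pi_j=2^{-j}/n_j\le a_j$ and $\bar x=\sum_ja_je_j$. Let the $x_k$ be i.i.d., equal to $\bar x-(a_j/\pi_j)e_j$ with probability $\pi_j$ for $j\ge1$, and equal to $\bar x$ with the remaining positive probability. Then $x$ is integrable and centered, and its support spans a dense subspace, so A1) holds. Since $\|\bar x\|\le1$ and $1+a_j/\pi_j\le2n_j^2$,
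\[
\E\|x\|\psi(\|x\|)\le\psi(1)+\sum_j(\pi_j+a_j)\psi(2n_j^2)<\infty .
\]
Finally, \eqref{persist} with $c=1$ fails with probability at most $n_j\pi_j=2^{-j}$. So a.s.\ it holds for all large $j$, and Step 1 applies.

\section{Proof of Theorem \ref{power}}\label{appB}
For the regressors in the theorem, A1)--A4) hold by Proposition \ref{prop}, with $\mu=\E\varphi(w)$. If $l_+=l_-$, then $C\Phi(t)-\Phi(-t)$ is convex for $C=\max(c_+/c_-,c_-/c_+)$, and Theorem \ref{main} gives consistency.

Now let $l_+\ne l_-$. Replacing $\Phi(t)$ by $\Phi(-t)$ and $Z_k$ by $-Z_k$ leaves the recursion unchanged, so we may assume $a\triangleq l_->b\triangleq l_+$. Then $\Gamma(t)/t^a\to c_-$ as $t\to\infty$. With A3) and the form of $\Phi$, this gives
\begin{align}\label{growth}
\Gamma(t)\ge ct^a\ \ (t\ge1),\qquad\Gamma(t)\le C(1+t^a),\quad\Gamma(-t)\le C(1+t^b)\ \ (t\ge0).
\end{align}
A large regressor thus pushes the error strongly from one side only. We use such pushes to lead the error along a curve by small steps with square-summable lengths, an idea taken from Hundal's example for alternating projections \cite{Hundal}. Below, $J$ is a large integer, the indices $i,j$ are at least $J$, and the constants do not depend on $J$.

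\emph{Step 1) The curve.} In $L^2(\R)$ consider the unit vectors $v_t(s)=\sqrt{3/2}\,(1-|s-t|)_+$. Then $\ip{v_s}{v_t}=\kappa(t-s)$, where $\kappa=v_0*v_0$ vanishes outside $(-2,2)$ and
\[
1-\kappa(t)=\tfrac12\|v_t-v_0\|^2\sim\tfrac32t^2,\quad t\to0.
\]
A convolution of log-concave functions is log-concave \cite{Prekopa}. Since $\kappa(0)=1$, it follows that $\kappa(s+t)\le\kappa(s)\kappa(t)$ for $s,t\ge0$.

Put $t_J=0$, $\rho_J=1/4$, and
\[
t_{j+1}=t_j+j^{-2/3},\qquad\rho_{j+1}=\rho_j\kappa(j^{-2/3}),\qquad\zeta_j=\rho_jv_{t_j}.
\]
For large $J$ all $\rho_j$ lie in $[1/5,1/4]$, because $\sum j^{-4/3}<\infty$. Also $\zeta_j\rightharpoonup0$, because $t_j\to\infty$. Write $\zeta_j-\zeta_{j+1}=d_jh_j$ with $\|h_j\|=1$. Here $d_j=\rho_j(1-\kappa(j^{-2/3})^2)^{1/2}$ lies in $(j^{-2},1)$ for large $J$. For $i<j$,
\begin{align}\label{sign}
d_i\ip{h_i}{\zeta_j}=\rho_i\rho_j\big[\kappa(t_j-t_i)-\kappa(t_{i+1}-t_i)\kappa(t_j-t_{i+1})\big]\le0 .
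\end{align}
Equality holds if $j=i+1$. It also holds if $t_j-t_{i+1}\ge2$, and in particular if $i\le j-3j^{2/3}$.

Let $\HH$ be the closed span of the $h_j$. It contains each $\zeta_j$, which is the weak limit of $\zeta_j-\zeta_n$ as $n\to\infty$. It is therefore infinite-dimensional and can be identified with $\ell^2$. Take $\theta^*=-\zeta_J$, so that $z_1=\zeta_J$.

\emph{Step 2) The regressors.} Put $s_j=e^j$, $\beta_j=\exp(-j^{7/6})$, and $\pi_j=\beta_js_j^{-a}$. Let $x$ equal $s_jh_j$ with probability $\pi_j$ and $-h_j$ with probability $\pi_js_j$, for $j\ge J$, and let $x=0$ otherwise. For large $J$ this is a probability law. It is centered, satisfies A1), and has moments of every order. By \eqref{R},
\begin{align}\label{Rsum}
R(z)=\sum_j\big[G_j(\ip{h_j}{z})+\pi_js_j\Gamma(-\ip{h_j}{z})\big],\qquad G_j(t)\triangleq\pi_j\Gamma(s_jt).
\end{align}

Let $\bar z=\zeta_{j+1}+\alpha h_j$ with $0\le\alpha\le d_j$, a point of the segment from $\zeta_{j+1}$ to $\zeta_j$. Then $\ip{h_j}{\bar z}=\alpha$ and $1/5\le\|\bar z\|\le1/4$. By \eqref{sign}, $\ip{h_i}{\bar z}\le0$ for $i<j$, with equality for $i\le j-3j^{2/3}$. From \eqref{growth} and $b\ge1$ we obtain $R(\bar z)\le G_j(\alpha)+\nu_j$, where
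\[
\nu_j=C\sum_{j-3j^{2/3}<i\le j}\beta_is_i^{b-a}+C\sum_{i>j}\beta_i .
\]
For large $J$,
\begin{align}\label{nu}
\nu_j/\beta_j\le Cj\exp\big(4j^{5/6}-(a-b)j/2\big)+C\exp(-j^{1/6}).
\end{align}
All terms of \eqref{Rsum} are nonnegative, so $R(z)\ge G_j(\ip{h_j}{z})$. With $G_j'$ the right derivative, convexity gives
\begin{align}\label{approx}
R(z)-R(\bar z)\ge G_j'(\alpha)\ip{h_j}{z-\bar z}-\nu_j,\quad\forall\,z\in\HH .
\end{align}
For $j^{-2}\le\alpha\le1$ and large $J$, \eqref{growth} also gives
\begin{align}\label{slope}
c\beta_jj^{-2a}\le j^2G_j(j^{-2})\le G_j'(\alpha)\le G_j(2)\le C\beta_j\le j^{-2}.
\end{align}

\emph{Step 3) A deterministic reference path.} We define $\{\bar z_k\}$ in stages $j=J,J+1,\dots$, starting from $\bar z_1=\zeta_J$. At a time $k$ in stage $j$, we have $\bar z_k=\zeta_{j+1}+\alpha_kh_j$ with $j^{-2}<\alpha_k\le d_j$. Put
\[
\bar g_k=G_j'(\alpha_k)h_j,\qquad\alpha'=\alpha_k-G_j'(\alpha_k)/k,
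\]
and note that $\alpha'>0$ by \eqref{slope}. If $\alpha'>j^{-2}$, the stage continues with $\alpha_{k+1}=\alpha'$. Otherwise set $\bar z_{k+1}=\zeta_{j+1}$ and begin stage $j+1$. Thus
\[
\bar z_{k+1}=\bar z_k-\bar g_k/k+\chi_k,\qquad\sum_k\|\chi_k\|\le\sum_{j\ge J}j^{-2},
\]
where $\chi_k$ vanishes except at the last step of a stage. By \eqref{slope}, the sum $T_j$ of the step sizes $1/k$ in stage $j$ is at most $Cj^{2a}/\beta_j$. So every stage ends, and \eqref{nu} shows that $\sum_{j\ge J}\nu_jT_j\to0$ as $J\to\infty$.

\emph{Step 4) The estimates follow the reference path.} Let $z_k$ now be the error of the recursion run without truncations. Put $V_k=\|z_k-\bar z_k\|^2$, and let $N$ be the first $k$ with $V_k>1/100$. On $\{N>k\}\in\F_{k-1}$ we have $\|z_k\|\le1$, and so
\[
\E[\|g_k\|^2\mid\F_{k-1}]+\|\bar g_k\|^2\le Q_J\triangleq C\sum_{j\ge J}\beta_js_j^a+J^{-4},
\]
where $Q_J\to0$ as $J\to\infty$. If $k$ is in stage $j$, then independence, convexity, and \eqref{approx} give
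\[
\E[\ip{g_k}{z_k-\bar z_k}\mid\F_{k-1}]\ge R(z_k)-R(\bar z_k)\ge\ip{\bar g_k}{z_k-\bar z_k}-\nu_j .
\]
Expanding the square, we obtain on $\{N>k\}$
\[
\E[V_{k+1}\mid\F_{k-1}]\le V_k+\frac{2\nu_j}{k}+\frac{3Q_J}{k^2}+4\|\chi_k\| .
\]
Since $V_1=0$, Markov's inequality applied to $V_{\min(n,N)}$, followed by $n\to\infty$, yields
\[
\PP\{N<\infty\}\le100\Big(2\sum_{j\ge J}\nu_jT_j+6Q_J+4\sum_{j\ge J}j^{-2}\Big).
\]
This is at most $\delta$ for large $J$. On $\{N=\infty\}$ the estimates have norm at most $1/4+1/4+1/10<M_1$. No truncation is triggered there, so the recursion coincides with Algorithm \ref{alg}. On that event, $\|\theta_k-\theta^*\|\ge1/5-1/10=1/10$ for all $k$.

\end{document}
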